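# Long Options Induce Small State Abstractions in Worlds with Bounded Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with skills is expected to need less state than one that plans with primitive actions. We show that this follows from the duration of the skills, provided that one primitive step carries a bounded amount $C\ge1$ of information, and we determine the rate. Consider an option that runs a Markov controller for at least $L$ steps. We measure an abstraction by the total variation error with which it predicts the option's outcome, averaged over the states that the controller visits. If $C$ bounds the Shannon capacity of a step, then $e^{O(C)}$ abstract states achieve error $O(\sqrt{C/L})$. If the transition densities are bounded by $e^C$, as in low-rank MDPs, then for every fixed $\alpha>0$ a number of states polynomial in $e^C$ and $L$ achieves error $O(C^{3/2}L^{-1+\alpha})$. In this class, the worst-case error with $e^b$ states is $\Theta(\min\{1,C/(L\log b)\})$, for $b$ between constant multiples of $\max\{C^3,L^\alpha\}$ and of $e^C$. We assume no smoothness, mixing or reversibility. The main tool is an inequality showing that a martingale on $n$ points moves almost entirely along subspaces of dimension $O(\log n)$. We derive a value loss bound for all goal rewards when decision states are covered by the states that the controllers visit, and a guarantee for temporal predictive coding when the data distribution is invariant.

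## 1 Introduction

Hierarchical reinforcement learning (RL) relies on two kinds of abstraction. Options let an agent decide less often (Sutton et al., 1999), and state abstractions let it ignore part of what it observes. A recurring idea is that the first produces the second: once a skill controls the legs, the planner can forget about them.

Rodriguez-Sanchez and Konidaris (2024) make this their main hypothesis. They call an abstraction *dynamics-preserving* if it determines which options are available and the distribution of their outcomes. They build an abstract Markov decision process (MDP) from any such abstraction, and their experiments find compact ones. Their theory does not say why a compact one should exist. The identity map is always dynamics-preserving, and there may be no coarser choice.

Other work leaves this question open too. Huang et al. (2026) prove that composing options can only coarsen the coarsest bisimulation, which gives no bound on its size. Quantitative results rely on structure such as spectral decay (Azad et al., 2026) or a separation of slow and fast variables (Bittracher et al., 2021). These assumptions say, in effect, that the world forgets most of its state.

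We prove the hypothesis without such structure, in an approximate and averaged form. The reason is that any influence of the current state on a distant outcome must pass through every step in between. A step that carries $C$ nats cannot hold much separate information from each of $L\gg C$ earlier steps. So at most times, the fine detail of the state has little effect on the outcome. For MDPs of rank $d$, this reduces the number of abstract states from exponential in $d$ to polynomial in $d$ once options last on the order of $\log d$ steps.

In summary, we (1) show that bounded information per step implies small, approximately dynamics-preserving abstractions, on average over the states a controller visits; (2) determine, for bounded densities, the trade-off between duration, size and error up to constants over a wide range of sizes; and (3) derive guarantees for planning and for reconstruction-free learning under conditions on where options start. The results concern existence and population objectives. We do not give an efficient algorithm.

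## 2 Background and Notation

**Kernels** The state space $\mathcal S$ is a standard Borel space. For a Markov kernel $P$, we write $(X_t)$ for its chain and $P^t(s)$ for the law of $X_t$ given $X_0=s$. The norm $\|\cdot\|_1$ is the total variation norm, so two probability measures are at distance at most $2$. Logarithms are natural, and $MI$ is mutual information.

**Action Abstractions** An option $o$ has an initiation set $I_o$ and an outcome distribution $T(\cdot|s,o)$. We say that $o$ *opens with $L$ steps of $P$* if, for some kernel $W_o$,
$$T(\cdot|s,o)=P^L(s)\,W_o\qquad\text{for all } s\in I_o .$$
Every option that follows a stationary Markov policy and lasts at least $L$ steps has this form. Here $P$ is its closed-loop kernel and $W_o$ is the rest of its execution.

**Information per Step** The *capacity* of $P$ is the supremum of $MI(X_0;X_1)$ over all laws of $X_0$. We call $P$ *$C$-bounded* if there is a probability measure $\nu$ with $P(s)\le e^C\nu$ for all $s$. This is the pushforward coverability condition (see Amortila et al., 2024), and it implies capacity at most $C$. If the primitive dynamics satisfy it for all actions, so does every closed-loop kernel.

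Bounded densities on a bounded domain are one example. Kernels of rank $d$ are another, with $C=\log 2d$. Indeed, choose $d$ rows whose determinant is at least half the largest possible. By Cramer's rule, every row is at most twice their sum. Noise-free continuous dynamics typically have infinite capacity and are not covered.

**State Abstractions** A map $\phi$ on $\mathcal S$ is *dynamics-preserving* if $T(\cdot|s,o)$ and the availability of $o$ depend on $s$ only through $\phi(s)$. Note that $\phi(s)$ must predict the full next ground state, so the same abstraction can serve every goal.

## 3 Abstract MDPs from Long Options

### 3.1 Approximate Dynamics Preservation

We first consider a single controller $P$ and a duration $L$.

**Definition 3.1 (Codebook abstraction).** A *codebook* $\mathcal G$ is a finite set of probability measures on $\mathcal S$. It defines the abstraction that maps $s$ to an element of $\mathcal G$ nearest to $P^L(s)$, with error
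$$\operatorname{err}(s)=\min_{G\in\mathcal G}\|P^L(s)-G\|_1 .$$

If $s$ is mapped to $G$, then $GW_o$ is within $\operatorname{err}(s)$ of $T(\cdot|s,o)$ for every option that opens with $L$ steps of $P$.

**Definition 3.2 (Loss).** The loss of $\mathcal G$ is its average error along an execution of the controller, from the worst start:
$$\varepsilon(P,L,\mathcal G)=\sup_{s}\ \frac1L\sum_{t=1}^{L}\mathbb E[\operatorname{err}(X_t)\mid X_0=s].$$

The loss also bounds the mean error under every invariant distribution of $P$. Some averaging is necessary, as we explain in Section 3.3.

### 3.2 The Trade-off between Duration and Size

Our first result needs only finite capacity. Proofs of the theorems are in Appendix A.

**Theorem 3.3.** *Let $P$ have capacity at most $C$, let $L\ge2$ and let $\eta\in(0,1)$. There is a codebook with*
$$\log|\mathcal G|\le\frac{C+\log2}{1-\eta},\qquad \varepsilon(P,L,\mathcal G)\le\sqrt{\frac{8C}{\eta L}}+\frac3L .$$

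The size does not depend on the accuracy. Its exponent is also nearly optimal, since the identity kernel on $e^C$ states needs $e^C$ codewords for any loss below $1$.

The rate $L^{-1/2}$ is what Pinsker's inequality gives, but it is not the true rate. Let $\varepsilon^*(C,L,b)$ be the supremum, over $C$-bounded kernels, of the least loss attainable with $\log|\mathcal G|\le b$.

**Theorem 3.4 (Duration–size law).** *For every $\alpha\in(0,1)$ there is a constant $c_\alpha$ such that the following hold for all $C\ge1$ and $L\ge1$.*

*(a) If $b\ge c_\alpha(C+\log L)$, then $\varepsilon^*(C,L,b)\le c_\alpha\,C^{3/2}L^{-1+\alpha}$.*

*(b) If $b\ge c_\alpha\max\{C^3,L^\alpha\}$, then $\varepsilon^*(C,L,b)\le \dfrac{c_\alpha}{L}\Big(1+\dfrac{C}{\log b}\Big)$.*

*(c) If $2\le b\le e^C/25$, then $\varepsilon^*(C,L,b)\ge\dfrac1{512}\min\Big\{1,\dfrac{C}{L\log b}\Big\}$. This bound is witnessed by a finite chain of rank at most $e^C$.*

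*In particular, for $c_\alpha\max\{C^3,L^\alpha\}\le b\le e^C/25$,*
$$\varepsilon^*(C,L,b)=\Theta_\alpha\!\left(\min\Big\{1,\frac{C}{L\log b}\Big\}\right).$$

In this range, doubling the duration is worth as much, up to constants, as squaring the number of bits in the abstract state.

For a kernel of rank $d\ge50$ and $L=1$, part (c) shows that $e^{d/25}$ abstract states can leave a constant loss. By Theorem 3.3, $16d^2$ states give loss $O(\sqrt{\log d/L})$. By part (a), $(dL)^{O_\alpha(1)}$ states give loss $O_\alpha((\log d)^{3/2}L^{-1+\alpha})$.

Both upper bounds can also be applied at a coarser time step. If $L=uL'$, then splitting the times by their residue modulo $u$ gives
$$\varepsilon(P,L,\mathcal G)\le\varepsilon(P^u,L',\mathcal G)+2/L' .$$
So $C$ can be replaced by the information that survives $u$ steps, at the price of replacing $L$ by $L/u$. Variables that the controller erases quickly then cost nothing.

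The improvement from $L^{-1/2}$ to nearly $L^{-1}$ comes from the following geometric fact.

**Theorem 3.5 (Low-dimensional tangents).** *Let $F$ be a set of at most $n$ points in a Euclidean space of any finite dimension, and let $k\ge0$ be an integer. Each $v\in F$ can be assigned a linear subspace $E_v$ of dimension at most $k$ such that every martingale $V_0,\dots,V_h$ with values in $F$ satisfies*
$$\sum_{t=1}^h\mathbb E\operatorname{dist}\big(V_t-V_{t-1},\,E_{V_{t-1}}\big)\le n^{1/(k+1)}\sqrt{2e\log n}\;\mathbb E|V_h-V_0| .$$

A bounded martingale can travel a total distance of order $\sqrt h$. With $k\approx\log n$, all but $O(\sqrt{\log n})$ of that motion lies in the subspaces $E_v$, however large $h$ is. The exponent $1/(k+1)$ is optimal, as simple random walk on a grid in $[0,1]^{k+1}$, stopped at the boundary, shows.

We apply this to the agent's prediction of a distant outcome, which is a martingale. Each step changes the prediction mostly along a few directions. An abstraction that stores a coarse symbol and the coordinates along those directions therefore captures almost all of it.

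### 3.3 Value-preserving Planning

The loss averages over states that a controller passes through, whereas a planner needs accuracy at the states where it makes decisions. The next definition connects the two.

**Definition 3.6 (Interior distribution).** A distribution $\mu$ is *$\kappa$-interior* for $P$ if $\mu\le\frac\kappa L\sum_{t=1}^L\mu'P^t$ for some distribution $\mu'$.

For such a distribution, $\int\operatorname{err}\,d\mu\le\kappa\,\varepsilon(P,L,\mathcal G)$. The error cannot be bounded without some condition of this kind. For every $L$, the chain in Theorem 3.4(c) has a distribution under which every codebook with $\log|\mathcal G|\le b$ has mean error at least $3/32$.

Consider a ground MDP with initial distribution $p_0$ and finitely many options, at least one of which is available in each state. Suppose that each option opens with $L$ steps of one of $g$ controllers, and fix a codebook for each controller. Let $\phi(s)$ list the $g$ nearest codewords and the available options. Set $\tilde T(\cdot|z,o)=GW_o$, where $G$ is the codeword in $z$ for the controller of $o$.

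A task consists of rewards $r(o,s')\in[0,1]$, paid on arrival, and a discount $\gamma_o\le\gamma<1$ for each option. The abstract MDP $\bar M$ has
$$\bar T(z'|z,o)=\tilde T(\phi^{-1}(z')|z,o),\qquad \bar R(z,o)=\int r(o,s')\,\tilde T(ds'|z,o).$$
Neither $\phi$ nor $\bar T$ depends on the task.

**Corollary 3.7 (Value loss bound).** *Suppose that each codebook has loss at most $\varepsilon$, and that $p_0$ and all outcome distributions $T(\cdot|s,o)$ are $\kappa$-interior for each controller. Let $\delta=g\kappa\varepsilon$. Under every policy, the laws of the first $t$ option transitions under $T$ and under $\tilde T$ are within $t\delta$. For every task, an optimal policy of $\bar M$, run through $\phi$, has expected return within $\delta/(1-\gamma)^2$ of the best ground policy over the same options.*

*Proof.* The law of each true decision state is $p_0$ or a mixture of outcome distributions. So the expected sum of the $g$ errors at that state is at most $\delta$. Replacing $T$ by $\tilde T$ one transition at a time, starting from the last, proves the first claim.

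The $t$-th discounted reward lies in $[0,\gamma^{t-1}]$. Hence the return of any policy changes by at most $\sum_{t\ge1}\gamma^{t-1}t\delta/2=\delta/(2(1-\gamma)^2)$. Under $\tilde T$, the map $\phi$ is an exact bisimulation with quotient $\bar M$, so the lifted policy is optimal there. Apply the bound on returns to this policy and to any competitor. ∎

Any set of options can be modified to meet the hypothesis with $g=\kappa=1$. Fix a holding controller $P$, which need not be stable or mixing. Let each option hold for $L$ steps, run its original body if that is executable, and then hold for a uniformly random number of steps in $\{1,\dots,L\}$. Begin the episode with the same random hold. One codebook then serves all the options, however many there are. The guarantee is relative to the best policy over these modified options.

## 4 Learning the Abstraction

Rodriguez-Sanchez and Konidaris (2024) aim to minimize $\Delta MI=MI(S';S,O)-MI(S';Z,O)$, where $Z=\phi(S)$. To avoid reconstruction they use temporal predictive coding (Nguyen et al., 2021), whose predictive term is $MI(Z';Z,O)$ with $Z'=\phi(S')$. An encoder of limited size chooses its own prediction target, so maximizing this term need not make $\Delta MI$ small. For long options and invariant data, it does.

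**Theorem 4.1.** *Let $\mathcal O$ be a finite set of options, available everywhere, with $T(\cdot|s,o)=P_o^L(s)$. Suppose that each $P_o$ has capacity at most $C$, where $C\ge1$, and that all of them preserve a distribution $\mu$. Let $S\sim\mu$, let $O$ be independent of $S$, and let $S'$ be the outcome. Let $B\ge24|\mathcal O|C$. If $\phi$ maximizes $MI(Z';Z,O)$ to within $\delta$ among discrete encoders with entropy $H(Z)\le B$, then*
$$\Delta MI\ \le\ MI(S';S,O)-MI(Z';Z,O)\ \le\ \frac{4C}{L}+\delta .$$

The middle term is the mean Kullback–Leibler divergence from $T$ to the model that draws $z'$ from $\Pr(z'|z,o)$ and then draws $s'$ from $\mu(\cdot|z')$. So under these assumptions, the ground MDP is on average close to a Block MDP (Du et al., 2019).

## 5 Related Works

**Skill-driven Abstraction** Konidaris et al. (2018) obtain discrete symbols from the strong subgoal property, under which an option's outcome does not depend on where it starts. Rodriguez-Sanchez and Konidaris (2024) generalize this to dynamics preservation, and Huang et al. (2026) study bisimulation over skills. These works describe what an abstraction must preserve. We bound how large it must be. Rakelly et al. (2021) show that unrestricted maximizers of $MI(Z';Z,O)$ are sufficient for control, whereas Theorem 4.1 allows an entropy budget.

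**Compression of Markov Processes** Zhang and Wang (2020) estimate chains that are assumed to be low-rank or aggregatable. The $\varepsilon$-lumpability of Bittracher et al. (2021) is essentially our error, averaged under a stationary law. They establish it, with continuous coordinates, for systems with structure such as time-scale separation. We use finitely many states and assume only a bound on information.

**Entropy and Martingale Geometry** The telescoping of information in Theorems 3.3 and 4.1 is a standard device for random walks (Erschler and Karlsson, 2010; Benjamini et al., 2015). Hutchcroft and Lopez (2024) turn related total variation estimates into partitions of graphs. Wentworth (2021) makes the qualitative point that information which survives a long chain must be nearly conserved.

Theorem 3.5 is a dimension-free relative of discrete Alexandrov–Bakelman–Pucci estimates (Kuo and Trudinger, 1990), and is similar in spirit to Hino's (2013) bounds on martingale dimension. Its proof uses power diagrams with prescribed masses (Aurenhammer et al., 1998). We also borrow random landmarks from Rust (1997), Maurey's sampling argument (Pisier, 1981), and the classical idea of splitting a martingale into a square-integrable part and a part of small mass (Gundy, 1968).

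## 6 Conclusion

When one step carries bounded information, long options have small abstractions that approximately preserve their dynamics, on average over the states their controllers visit. For bounded densities, the worst-case error has order $\min\{1,C/(L\log b)\}$ over a wide range of sizes. It remains open whether polynomially many states can achieve error $O(C/L)$, and whether the abstractions of Theorem 3.4 can be learned efficiently.

## References

- P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy and Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.
- F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada and J. Boedecker. Spectral alignment in forward-backward representations via temporal abstraction. arXiv:2603.20103, 2026.
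- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
- A. Bittracher, M. Mollenhauer, P. Koltai and C. Schütte. Optimal reaction coordinates: Variational characterization and sparse computation. arXiv:2107.10158, 2021.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- A. Erschler and A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. *Annales de l'Institut Fourier*, 2010.
- R. Gundy. A decomposition for $L^1$-bounded martingales. *Annals of Mathematical Statistics*, 1968.
- M. Hino. Upper estimate of martingale dimension for self-similar fractals. *Probability Theory and Related Fields*, 2013.
- W. Huang, B. Freed and H. Choset. Temporally abstract bisimulation in learned world models. arXiv:2611.38427, 2026.
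- T. Hutchcroft and I. Lopez. A relation between isoperimetry and total variation decay with applications to graphs of non-negative Ollivier-Ricci curvature. arXiv:2411.04988, 2024.
- G. Konidaris, L. Kaelbling and T. Lozano-Pérez. From skills to symbols: Learning symbolic representations for abstract high-level planning. *JAIR*, 2018.
- H.-J. Kuo and N. Trudinger. Linear elliptic difference inequalities with random coefficients. *Mathematics of Computation*, 1990.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- T. Nguyen, R. Shu, T. Pham, H. Bui and S. Ermon. Temporal predictive coding for model-based planning in latent space. *ICML*, 2021.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
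- K. Rakelly, A. Gupta, C. Florensa and S. Levine. Which mutual-information representation learning objectives are sufficient for control? *NeurIPS*, 2021.
- R. Rodriguez-Sanchez and G. Konidaris. Learning abstract world models for value-preserving planning with options. *RLC*, 2024. arXiv:2406.15850.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 1997.
- R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.
- J. Wentworth. The telephone theorem. *AI Alignment Forum*, 2021.
- A. Zhang and M. Wang. Spectral state compression of Markov processes. *IEEE Transactions on Information Theory*, 2020.

## A Appendix

### A.1 Proof of Theorem 3.3

Let $J(s)=MI(X_1;X_L\mid X_0=s)$, which is at most $C$. Define
$$r(s)=\sqrt{2J(s)/\eta},\qquad B_s=\{y:\|P^{L-1}(y)-P^L(s)\|_1\le r(s)\}.$$
Since $J(s)=\mathbb E_{y\sim P(s)}D_{KL}(P^{L-1}(y)\,\|\,P^L(s))$, the inequalities of Pinsker and Markov give $P(s)(B_s)\ge1-\eta$.

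Choose states $s_1,s_2,\dots$ as follows. Initially every state is a candidate. Pick a candidate $s_i$ whose radius $r(s_i)$ is within $1/L$ of the infimum over all candidates. Then remove every candidate $s$ with $\|P^L(s)-P^L(s_i)\|_1\le r(s)+r(s_i)$, and repeat.

The sets $B_{s_i}$ are disjoint by the triangle inequality. If $X_0$ is uniform on $s_1,\dots,s_N$, it can therefore be decoded from $X_1$ with error probability at most $\eta$. Fano's inequality gives $(1-\eta)\log N\le C+\log2$. So the procedure stops, and $\mathcal G=\{P^L(s_i)\}$ has the claimed size.

A state $s$ removed by $s_i$ was a candidate when $s_i$ was picked. Hence $\operatorname{err}(s)\le2r(s)+1/L$.

Now fix $X_0$. For $1\le t\le L-1$, data processing and the Markov property give
$$\mathbb EJ(X_t)=MI(X_{t+1};X_{t+L}|X_t)\le MI(X_{t+1};X_{L+1}|X_t)=MI(X_{t+1};X_{L+1})-MI(X_t;X_{L+1}).$$
These terms sum to at most $MI(X_L;X_{L+1})\le C$. Using Cauchy–Schwarz, and bounding the term $t=L$ by $2$, we get $\sum_{t=1}^L\mathbb E\operatorname{err}(X_t)\le\sqrt{8CL/\eta}+3$. ∎

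### A.2 Proof of Theorem 3.5

We may assume that $|F|=n\ge2$ and that the dimension exceeds $k$. Let $g$ be a standard Gaussian vector. For weights $w\in\mathbb R^F$, define the convex cells
$$K_v=\{x:\ \langle x,v\rangle-w_v\ge\langle x,v'\rangle-w_{v'}\ \text{ for all }v'\in F\}.$$

*Cells of equal mass.* The convex function
$$\Gamma(w)=\mathbb E\max_v(\langle g,v\rangle-w_v)+\frac1n\sum_vw_v$$
is unchanged when a constant is added to $w$. If $\min_v w_v=0$, then $\Gamma(w)\ge\frac1n\sum_vw_v$. So $\Gamma$ has a minimizer. Ties have probability zero, so $\partial\Gamma/\partial w_v=1/n-\Pr(g\in K_v)$. At the minimizer, every cell has probability $1/n$.

*Moments of a cell.* Let $b_v$ and $\Sigma_v$ be the mean and covariance of $g$ given $g\in K_v$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Sigma_v$. This conditional law has divergence $\log n$ from the standard Gaussian. Gaussians maximize entropy for a given covariance, so
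$$|b_v|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\log n .$$
Every term is nonnegative, and hence $|b_v|\le\sqrt{2\log n}$. If $\lambda_{k+1}\le1$, each of the first $k+1$ summands is at least $-1-\log\lambda_{k+1}$. So in all cases $\lambda_{k+1}\ge e^{-1}n^{-2/(k+1)}$.

Let $E_v$ be spanned by eigenvectors for $\lambda_1,\dots,\lambda_k$. For every vector $x$,
$$\sqrt{x^\top\Sigma_vx}\ \ge\ e^{-1/2}n^{-1/(k+1)}\operatorname{dist}(x,E_v).$$

*A pointwise inequality.* Fix $v,v'\in F$, condition on $g\in K_v$, and set
$$\zeta=w_{v'}-w_v-\langle g,v'-v\rangle .$$
By the definition of $K_v$, we have $\zeta\ge0$. The function $\bar F(t)=\Pr(\zeta\ge t)$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Since $\bar F(0)=1$, it follows that $\bar F(t+t')\le\bar F(t)\bar F(t')$ for $t,t'\ge0$. Integrating over $t$ and $t'$ gives $\mathbb E\zeta^2\le2(\mathbb E\zeta)^2$, so $\mathbb E\zeta\ge\sqrt{\operatorname{Var}\zeta}$. Therefore
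$$w_{v'}-w_v-\langle b_v,v'-v\rangle\ \ge\ e^{-1/2}n^{-1/(k+1)}\operatorname{dist}(v'-v,E_v).\tag{1}$$
Exchanging $v$ and $v'$ in (1) also gives $w_{v'}-w_v\le\langle b_{v'},v'-v\rangle\le\sqrt{2\log n}\,|v'-v|$.

Apply (1) with $v=V_{t-1}$ and $v'=V_t$, take expectations, and sum over $t$. The linear terms vanish by the martingale property. The remaining terms telescope to $\mathbb E[w_{V_h}-w_{V_0}]\le\sqrt{2\log n}\,\mathbb E|V_h-V_0|$. ∎

### A.3 Proof of Theorem 3.4(a) and (b)

Both parts are trivial for $L=1$. For $L\ge2$ they follow from one estimate.

**Proposition A.1.** *For every integer $j\ge1$ there is a constant $c_j$ with the following property. Let $P$ be $C$-bounded with $C\ge1$, let $L\ge2$, and put $\ell=C+\log L$. For every integer $m\ge1$ and every $\Lambda\ge\max\{e^2,L^{1/j}\}$, there is a codebook with $\log|\mathcal G|\le c_jm\ell$ and*
$$L\,\varepsilon(P,L,\mathcal G)\le c_j\Big(1+\frac{\ell}{\log\Lambda}\Big)\Big(1+L^{2/j}\sqrt{\frac{\ell\Lambda}{m}}\Big).\tag{2}$$

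*Proof.* Put $A=\lfloor(L/2)^{1/j}\rfloor$. If $A<2$, then $L<2^{j+1}$ and a single codeword suffices. Otherwise set $h=A^j$. Then
$$2h\le L\le2^{j+1}h,\qquad \log L\le(2j+1)\log A,\qquad A\le L^{1/j}\le\Lambda .$$

**Step 1: Reduction to a finite chain.** Let $K=e^C$, and let $f(x,y)\in[0,K]$ be a jointly measurable density of $P(x)$ with respect to $\nu$. Draw $n=\lceil(KL)^4\rceil$ independent landmarks $y_i\sim\nu$. The function
$$\hat f(x,z)=\frac1n\sum_if(x,y_i)f(y_i,z)$$
is an unbiased estimate of the density of $P^2(x)$. Its variance satisfies
$$\int\operatorname{Var}\hat f(x,z)\,\nu(dz)\le\frac1n\iint f(x,y)^2f(y,z)^2\,\nu(dz)\nu(dy)\le\frac{K^2}n .$$
We can therefore fix landmarks for which $\int\|\hat f(x,\cdot)\nu-P^2(x)\|_1\,\nu(dx)\le K/\sqrt n$.

Let $U$ be the kernel from $\mathcal S$ to $[n]$ with $U(x,i)\propto f(x,y_i)$, taken to be uniform if all these values vanish. Let $D$ be the kernel from $[n]$ to $\mathcal S$ with $D(i)=P(y_i)$. Put $Q=UD$ and $H=DU$.

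Normalizing a measure at most doubles its distance from a probability measure, so $\int\|Q(x)-P^2(x)\|_1\,\nu(dx)\le2K/\sqrt n$. Every row of $Q$ is at most $K\nu$. The identity $Q^r-P^{2r}=\sum_{a<r}Q^a(Q-P^2)P^{2(r-a-1)}$ then gives, for every distribution $\mu\le K\nu$ and every $r\le h$,
$$\int\|Q^r(x)-P^{2r}(x)\|_1\,\mu(dx)\le\frac{2hK^2}{\sqrt n}\le\frac1L .\tag{3}$$

Consider the process $i_0,x_1,i_1,\dots,x_h,i_h$ with $x_t\sim D(i_{t-1})$ and $i_t\sim U(x_t)$. In Steps 2–4 we construct a set $\mathcal N$ of probability vectors on $[n]$, with $\log|\mathcal N|=O_j(m\ell)$, such that for every $i_0$,
$$\sum_{t=1}^h\mathbb E\operatorname{dist}_1\big(U(x_t)H^{h-t},\mathcal N\big)\le\mathcal E .\tag{4}$$
Here $\operatorname{dist}_1$ is the $\ell_1$ distance, and $\mathcal E$ has the form of the right side of (2).

Given such a set, take $\mathcal G=\{vDP^{L-2r}:v\in\mathcal N,\ 1\le r\le h\}$. For $r=h-t+1$ we have $UH^{h-t}D=Q^r$, so
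$$\operatorname{err}(x)\le\operatorname{dist}_1\big(U(x)H^{h-t},\mathcal N\big)+\|Q^r(x)-P^{2r}(x)\|_1 .$$
Let $\mu\le K\nu$ and draw $i_0\sim\mu U$. Then $x_t$ has law $\mu Q^t\le K\nu$, which is within $1/L$ of $\mu P^{2t}$ by (3). Using (3), (4) and $0\le\operatorname{err}\le2$, we obtain
$$\sum_{t=0}^h\int\operatorname{err}\,d(\mu P^{2t})\le2+\mathcal E+2h/L\le\mathcal E+3 .$$
From any start, the law of $X_u$ is at most $K\nu$ for all $u\ge1$. The times $1,\dots,L$ are covered by $2^{j+1}$ progressions $\{u,u+2,\dots,u+2h\}$ with $u\ge1$. So (4) implies the proposition.

**Step 2: Decomposition of the prediction.** Fix $i_0$, and let $\mathcal F_t=\sigma(i_0,\dots,i_t)$. The vectors $M_t=H^{h-t}(i_t)\in\mathbb R^n$ form a nonnegative martingale.

For $0\le p\le j$, a *block of level $p$* is an interval between consecutive multiples of $A^{j-p}$ in $[0,h]$. Each block of level $p<j$ has $A$ children. The *context* of a block is the list of values $i_u$ at its own left endpoint and at those of its ancestors.

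We attach a nonnegative martingale $\rho^I$ to each block $I$, starting with $\rho^{[0,h]}=M$. Let $I=[u,u']$ be a block whose parent carries $\rho$, and write $q=\rho_u$. For $t\in I$, define coordinatewise
$$V^I_t=\mathbb E[\min(\rho_{u'},\Lambda q)\mid\mathcal F_t],\qquad \rho^I_t=\rho_t-V^I_t=\mathbb E[(\rho_{u'}-\Lambda q)_+\mid\mathcal F_t].$$
By induction and the Markov property, $q$ is determined by the context of $I$, and $V^I_t$ and $\rho^I_t$ are determined by the context, $t$ and $i_t$. If $I_1\supset\dots\supset I_j=[t-1,t]$ are the blocks of levels $1,\dots,j$ that contain $[t-1,t]$, then
$$M_t=\sum_{p=1}^jV^{I_p}_t+\rho^{I_j}_t .\tag{5}$$

We next bound the mass of the residuals. Put $\Phi(v)=\sum_yv_y\log v_y$ and $\lambda=\log\Lambda\ge2$. Summing over the blocks $I=[u,u']$ of level $p$, let
$$\omega_p=\sum_I\mathbb E\|\rho^I_u\|_1,\qquad\Psi_p=\sum_I\mathbb E\big[\Phi(\rho^I_{u'})-\Phi(\rho^I_u)\big].$$
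Then $\omega_0=1$ and $\Psi_0\le\log n$.

Take a block of level $p\ge1$, condition on $\mathcal F_u$, and take a coordinate $y$ with $q_y>0$. The other coordinates vanish on the block. Let
$$R=\rho_{u'}(y)/q_y,\qquad R'=(R-\Lambda)_+,\qquad\theta=\mathbb ER',\qquad\psi=\mathbb E[R\log R-R+1].$$
We have $\mathbb ER=1$. The function $r\log r-r+1$ is nonnegative, and it is at least $\frac12r\log r$ for $r\ge e^2$. So $\mathbb E[R\log R\,;R\ge\Lambda]\le2\psi$, which gives
$$\theta\le\frac{2\psi}\lambda,\qquad \mathbb E[R'\log R']\le2\psi,\qquad \theta\log\frac1\theta\le\theta\log A+\frac1A\le2\psi+\frac1A .$$
This coordinate contributes $q_y\theta$ to $\omega_p$ and $q_y(\mathbb E[R'\log R']-\theta\log\theta)$ to $\Psi_p$.

Now take expectations and sum over coordinates and blocks. The terms $q_y\psi$ telescope to $\Psi_{p-1}$, and the terms $q_y$ sum to $A\omega_{p-1}$. Hence
$$\omega_p\le2\Psi_{p-1}/\lambda,\qquad\Psi_p\le4\Psi_{p-1}+\omega_{p-1}.$$
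By induction, $\Psi_p\le5^p\log n$. Since $\log n=O(\ell)$,
$$\omega_p=O_j(1+\ell/\lambda)\qquad\text{for }0\le p\le j.\tag{6}$$

**Step 3: Tangent subspaces.** Fix a block $I=[u,u']$ of level $p\ge1$, and condition on its context. If $q=0$, then $V^I=0$ and there is nothing to do. Otherwise, give the vectors supported on the support of $q$ the Euclidean norm
$$|v|_I^2=\|q\|_1\sum_yv_y^2/q_y .$$
By Cauchy–Schwarz, $\|v\|_1\le|v|_I$. We have $0\le V^I_{u'}\le\Lambda q$ and $\mathbb E\|V^I_{u'}\|_1\le\|q\|_1$. So $\mathbb E|V^I_{u'}|_I^2\le\Lambda\|q\|_1^2$, and therefore $\mathbb E|V^I_{u'}-V^I_u|_I\le\sqrt\Lambda\,\|q\|_1$.

Given the context, the martingale $V^I$ takes at most $n(h+1)\le n^2$ values. Apply Theorem 3.5 to this set with $k=\lceil2\log n/\log A\rceil$, so that $(n^2)^{1/(k+1)}\le A$. Let $\xi^I_t$ be the component of $V^I_t-V^I_{t-1}$ orthogonal to the subspace assigned to $V^I_{t-1}$. Averaging over contexts and summing over blocks gives
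$$\sum_{I\text{ of level }p}\ \sum_{u<t\le u'}\mathbb E|\xi^I_t|_I\le4A^2\sqrt{\Lambda\log n}\;\omega_{p-1}.\tag{7}$$

**Step 4: Quantization.** We use Maurey's argument. If a random vector $\xi$ takes finitely many values in a Euclidean space, then $\mathbb E\xi$ is within $\mathbb E|\xi|/\sqrt m$ of the span of some $m$ of them. To see this, draw $m$ samples from the law of $\xi$ reweighted by $|\xi|$, and average the vectors $(\mathbb E|\xi|)\,\xi/|\xi|$. The average has mean $\mathbb E\xi$ and variance at most $(\mathbb E|\xi|)^2/m$.

Fix $t$, and let $\chi$ be the context of $[t-1,t]$. It includes $i_0$, $i_{t-1}$ and the contexts of all ancestors. Given $(\chi,x_t)$, the law of $i_t$ is $U(x_t)$. Hence
$$U(x_t)H^{h-t}=\mathbb E[M_t\mid\chi,x_t].$$
For each $p$, the vector $V^{I_p}_t-\xi^{I_p}_t$ lies in a subspace of dimension at most $k+1$ determined by $(t,\chi)$. The vector $\xi^{I_p}_t$ is one of $n$ vectors determined by $(t,\chi)$.

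Take conditional expectations in (5), and apply Maurey's argument at each level. This shows that $U(x_t)H^{h-t}$ is within $\ell_1$ distance
$$\mathbb E\Big[\|\rho^{I_j}_t\|_1+\frac1{\sqrt m}\sum_{p=1}^j|\xi^{I_p}_t|_{I_p}\ \Big|\ \chi,x_t\Big]\tag{8}$$
of a linear subspace of dimension at most $d=j(k+1+m)$. This subspace belongs to a fixed list of at most $h\,n^{j+1}n^{jm}$ subspaces, indexed by $t$, $\chi$ and the sampled values.

The point of a subspace nearest to a probability vector has $\ell_1$ norm at most $2$. In each listed subspace, take a $1/L$-net of the $\ell_1$ ball of radius $2$ with at most $(5L)^d$ points. Replace each net point by a nearest probability vector, which at most doubles its distance to any probability vector. Let $\mathcal N$ be the resulting set.

Since $\log L\le(2j+1)\log A$, we have $k\log(5L)=O_j(\ell)$, and so $\log|\mathcal N|=O_j(m\ell)$. Summing the expectation of (8) over $t$ and using (7) proves (4) with
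$$\mathcal E=2\Big(1+\omega_j+4A^2\sqrt{\frac{\Lambda\log n}{m}}\sum_{p<j}\omega_p\Big).$$
By (6), this has the required form. ∎

*Part (a).* Take $j=\lceil3/\alpha\rceil$, $m=1$ and $\Lambda=e^2L^{1/j}$. Then $\ell/\log\Lambda\le C+j$. The right side of (2) is $O_j(C\sqrt\ell\,L^{5/(2j)})$, which is $O_j(C^{3/2}L^{3/j})$.

*Part (b).* Take $j=\lceil24/\alpha\rceil$, $\Lambda=e^2b^{1/6}$ and $m=\lfloor b/(c_j\ell)\rfloor$. If $c_\alpha$ is large enough, then
$$L^{1/j}\le b^{1/24},\qquad \ell\le2b^{1/3},\qquad m\ge b^{2/3}/(4c_j)\ge1 .$$
So $L^{4/j}\ell\Lambda/m=O_\alpha(1)$. Also $\ell/\log\Lambda\le6C/\log b+6/\alpha$. Substituting in (2) completes the proof. ∎

### A.4 Proof of Theorem 3.4(c)

Let $k=\lceil8(b+1)\rceil$, so that $2k\le25b\le\min\{e^C,b^6\}$. Let
$$r=\min\Big\{L,\Big\lfloor\frac{C}{\log2k}\Big\rfloor\Big\}\ \ge\ \min\Big\{L,\frac{C}{12\log b}\Big\}.$$
A state is a triple $(w,i,\sigma)$. Here $w$ consists of $r$ registers with values in $[k]\times\{\pm1\}$, the index $i$ lies in $\{0,\dots,r\}$, and $\sigma\in\{\pm1\}^k$. One step has two stages:

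1. If $i\ge1$, register $i$ is overwritten by $(u,\sigma_u)$, with $u$ uniform in $[k]$.
2. A fresh pair $(i,\sigma)$ is drawn. The vector $\sigma$ is uniform, and independently each nonzero index has probability $1/(4L)$.

Let $\nu$ be the law under which $w$ is uniform and $(i,\sigma)$ is fresh. This law is invariant. Every row of the kernel is a mixture of $(2k)^r\le e^C$ fixed distributions whose average is $\nu$. So the kernel is $C$-bounded and has rank at most $e^C$.

Start from $(w,i,\sigma)$ with $i\ge1$. The value written in the first step survives to time $L$ with probability $q=(1-\frac1{4L})^{L-1}\ge\frac34$. Otherwise register $i$ ends uniform. By looking only at this register, we see that two vectors $\sigma,\sigma'$ at Hamming distance $d$ satisfy
$$\|P^L(w,i,\sigma)-P^L(w,i,\sigma')\|_1\ge\frac{2qd}{k}\ge\frac{3d}{2k}.$$

Fix $w$, an index $i\ge1$ and a codeword $G$. The vectors $\sigma$ with $\|P^L(w,i,\sigma)-G\|_1<3/16$ lie in a Hamming ball of radius $k/4$. By Hoeffding's inequality, this ball has probability at most $e^{-k/8}\le e^{-b-1}$.

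So with at most $e^b$ codewords, at least half of the vectors $\sigma$ have error at least $3/16$. The mean error under $\nu(\cdot\mid i\ge1)$ is therefore at least $3/32$, as claimed in Section 3.3. By invariance,
$$\varepsilon(P,L,\mathcal G)\ge\int\operatorname{err}\,d\nu\ge\frac{r}{4L}\cdot\frac3{32}\ge\frac1{512}\min\Big\{1,\frac{C}{L\log b}\Big\}.\qquad∎$$

### A.5 Proof of Theorem 4.1

We use the strong functional representation lemma (Li and El Gamal, 2018). Let $X$ and $Y$ take values in Polish spaces, with $MI(X;Y)=I<\infty$ bits. The lemma gives a random variable $\Omega$ independent of $X$ and a function $F$ such that $(X,F(X,\Omega))$ has the law of $(X,Y)$ and
$$H(F(X,\Omega)\mid\Omega)\le I+\log_2(I+1)+4\ \text{ bits}.$$
If $MI(X;Y)\le C$ nats and $C\ge1$, this bound is at most $6C$ nats.

Fix an option $o$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain of $P_o$, and put $a_t=MI(X_0;X_t)$. For $t\ge1$, the difference $a_t-a_{t+1}=MI(X_0;X_t\mid X_{-1})$ is nonincreasing in $t$ by data processing. Hence $a_L-a_{L+1}\le a_1/L\le C/L$.

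Apply the lemma to $(X_0,X_{-1})$, taking $\Omega$ independent of the whole chain. By the Markov property, $(F(X_0,\Omega),X_L)$ has the law of $(X_{-1},X_L)$. So
$$MI(F(X_0,\Omega);X_L\mid\Omega)\ge a_{L+1}\ge a_L-C/L .$$
For a fixed value $\omega$, consider the entropy of $F(X_0,\omega)$ divided by $6C$, and the loss $a_L-MI(F(X_0,\omega);X_L)$ divided by $C/L$. Both are nonnegative, and their sum has mean at most $2$. Some $\omega$ therefore gives a discrete function $F_o$ with
$$H(F_o(X_0))\le12C,\qquad MI(X_0;X_L\mid F_o(X_0))\le2C/L .$$
The same argument applied to $(X_L,X_{L+1})$ gives a discrete function $F'_o$ with
$$H(F'_o(X_L))\le12C,\qquad MI(X_0;X_L\mid F'_o(X_L))\le2C/L .$$

The encoder $\phi^*=(F_o,F'_o)_{o\in\mathcal O}$ has entropy at most $24|\mathcal O|C$ under $\mu$. For each option, with $Z=\phi^*(X_0)$ and $Z'=\phi^*(X_L)$,
$$a_L-MI(Z;Z')=MI(X_0;X_L|Z)+MI(Z;X_L|Z')\le MI(X_0;X_L|Z)+MI(X_0;X_L|Z')\le\frac{4C}L .$$
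By invariance, $S'$ is independent of $O$. Averaging over $O$ thus gives $MI(S';S,O)-MI(Z';Z,O)\le4C/L$ for $\phi^*$. The encoder $\phi$ does at least as well, up to $\delta$. The bound on $\Delta MI$ follows from data processing. ∎
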